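\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=24mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,microtype}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Nm}{\mathcal{N}}
\newcommand{\Pset}{\mathcal{P}}
\newcommand{\sq}{\operatorname{sq}}
\newcommand{\poly}{\operatorname{poly}}
\begin{document}
\begin{center}
{\Large\bfseries Finite-field equivalence tests are sound for\\[2pt]
softmax attention and normalised transformers.\par}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{2pt}
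\begin{abstract}
\noindent We prove constant soundness for the finite-field test used to check that two
softmax programs are equivalent. The test evaluates their difference at a random point,
modulo a prime $q$ inside exponentials and modulo a prime $p$ outside them. For a
difference with $k$ exponential terms, Li and Wu proved a detection probability of order
$(\log q)/k^2$ and conjectured a constant. In multi-head attention, $k$ is exponential in
the number of heads. We bound the error by $2\log(kw)/\log p+O(dk/q)$, where $d$ bounds
the degrees and $w$ the coefficients. This gives the conjectured constant for every pair
of primes above a polynomial threshold that keeps distinct exponents distinct, with no
number-theoretic hypothesis. A counting argument shows that primes of polynomial size
in $k$ are necessary. We also give a sound test for $L$-layer transformers with RMSNorm
or LayerNorm, running in time $2^{O(L)}$ times a polynomial in the network size. It
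accepts every identity that holds for all weights and all layerwise stabilisers.
\end{abstract}

\section{Contribution and relation to existing tests}
We analyse the randomised equivalence test of the Mirage tensor compiler \cite{mirage}
and show that a single query detects an inequivalent pair of programs with constant
probability. The proof counts the roots of a polynomial with small integer coefficients
through the prime factors of its cyclotomic norm. Averaging this count over primes gives
a test for multi-layer networks with normalisation. A counting obstruction shows that the
prime size in the one-layer result cannot be improved beyond a polynomial.

The closest work is by Li and Wu \cite{liwu}, who formalise the test for circuits with at
most one exponential on each path. For width $k$, degree $d$, weight $w$ and $q>2(kw)^2$,
their Theorem~4 gives detection probability at least $1-q^{-1/(k^2-1)}-8dk^4/q$. This
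quantity is below $(\log q)/(k^2-1)$. Putting $J$ heads on $T$ keys over a common
denominator gives width $T^J$, so that guarantee requires exponentially many queries or
exponentially long primes. Their main open problem \cite[Section~1.4]{liwu} is to improve
it. They conjecture a constant detection probability and propose a \emph{strong
Descartes' rule}, concerning sparse polynomials with arbitrary coefficients in $\F_p$,
which would imply it. We obtain the constant without that rule. Our condition is
$p\ge(kw)^{2+\eta}$ for any fixed $\eta>0$, slightly stronger than theirs;
Section~\ref{sec:scope} gives the bound in between. Driscoll et al.\ \cite{volta} decide
identities between polynomial multiples of exponentials of polynomials symbolically.
Neither that theorem nor the theorem of Li and Wu covers the square roots in normalisation
layers.

Evaluating exponents in a second modulus goes back to Martin \cite{martin} and Gonnet
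\cite{gonnet}. It is classical that common roots modulo $p$ force a power of $p$ to divide
a resultant; see \cite{gomez}. Norms of algebraic numbers underlie the zero tests of Chen
and Kao \cite{chenkao}, Bl\"omer \cite{blomer}, and Balaji et al.\ \cite{cyclo,radical}.
The step that makes a norm useful here is to expose the randomness of the test in a
different order, so that the relevant coefficients remain small integers. Our treatment of
nested exponentials is a form of the structure theorem of Risch \cite{risch}, derived from
the theorem of Ax \cite{ax}.

\section{Constant soundness at a fixed pair of primes}
\subsection{Exponential polynomials, queries, and separated exponents}
We use the model of \cite{liwu}. An \emph{exponential polynomial} of width $k$, degree $d$
and weight $w$ is an expression
\begin{equation}
P(x)=\sum_{i=1}^k f_i(x)\exp\bigl(g_i(x)/h_i(x)\bigr),\qquad
f_i,g_i,h_i\in\Z[x_1,\dots,x_n],\quad h_i\ne0,
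\label{eq:exppoly}
\end{equation}
whose polynomials have total degree at most $d$ and coefficients in $[-w,w]$. It is
\emph{nonzero} if it does not vanish identically on its real domain. Let $p$ and $q$ be
primes with $q\mid p-1$, and let $G_p$ be the subgroup of order $q$ in $\F_p^*$. A
\emph{query} at $u\in\F_p^n$, $v\in\F_q^n$ and $a\in G_p$ returns
\begin{equation}
P_a(u,v)=\sum_{i=1}^k f_i(u)\,a^{g_i(v)/h_i(v)}\in\F_p,
\label{eq:query}
\end{equation}
with exponents computed in $\F_q$. It returns $\bot$ if some $h_i(v)=0$. The test draws
$u,v,a$ independently and uniformly, and accepts if the answer is $0$ or $\bot$. It always
accepts the zero function \cite[Theorems~2 and~4]{liwu}.

Say that $q$ \emph{separates} $P$ if every $h_i$ and every nonzero $g_ih_j-g_jh_i$ remains
a nonzero polynomial modulo $q$. For polynomial exponents, $q>2w$ suffices. In general
$q>2W^2$ suffices by Cauchy--Schwarz, where $W$ bounds the Euclidean norms of the
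coefficient vectors of the $g_i$ and $h_i$. Separation is also used in \cite{liwu}, and
every soundness guarantee needs it. If it fails, then $\exp(g_i/h_i)$ or
$\exp(g_i/h_i)-\exp(g_j/h_j)$ is nonzero and is accepted on every query.

We use the Schwartz--Zippel lemma throughout: a nonzero polynomial of total degree $d$ over
$\F_p$ vanishes at a uniform point with probability at most $d/p$ \cite{schwartz,zippel}.

\subsection{The cyclotomic norm}
\begin{lemma}[Roots counted over all primes]
Let $q$ be prime. Let $f\in\Z[Z]$ be nonzero, with degree less than $q$ and fewer than $q$
terms, and suppose $|f(\zeta)|\le H$ at every complex $q$-th root of unity $\zeta$. For a
prime $p\equiv1\pmod q$, let $n_p$ be the number of roots of $f$ in $G_p\setminus\{1\}$.
Then
\begin{equation}
\sum_{p\equiv1\ (\mathrm{mod}\ q)}n_p\log p\le(q-1)\log H.
\label{eq:norm}
\end{equation}
\label{lem:norm}
\end{lemma}
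\begin{proof}
Put $\Phi=1+Z+\dots+Z^{q-1}$, and let $S$ be the integer matrix of multiplication by $f$
on $\Z[Z]/(\Phi)$. Its eigenvalues are the numbers $f(\zeta)$ with $\zeta^q=1$ and
$\zeta\ne1$. The polynomial $\Phi$ is irreducible over $\Q$, and each of its nonzero
multiples of degree less than $q$ has $q$ terms. Hence no eigenvalue is zero, and
$1\le|\det S|\le H^{q-1}$.

Modulo $p$, the polynomial $\Phi$ has the distinct roots $a\in G_p\setminus\{1\}$. So $S$
is diagonalisable over $\F_p$ with eigenvalues $f(a)$, and its kernel has dimension $n_p$.
Thus $n_p$ diagonal entries of the Smith normal form of $S$ are divisible by $p$. It
follows that $\prod_pp^{n_p}$ divides $\det S$.
\end{proof}
If $u$ is fixed first in \eqref{eq:query}, the coefficients $f_i(u)$ are arbitrary
residues and Lemma~\ref{lem:norm} gives nothing. We therefore keep $u$ symbolic until $v$
and $a$ have been drawn.

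\begin{theorem}[Soundness of one query]
Let $P$ be a nonzero exponential polynomial of width $k$, degree $d$ and weight $w$. For
every prime $q>k$ that separates $P$ and every prime $p\equiv1\pmod q$,
\begin{equation}
\boxed{\quad
\Pr_{u,v,a}\bigl[P_a(u,v)\in\{0,\bot\}\bigr]
\le\frac{\log(kw)}{\log p}+\frac{3dk+1}{q}.\quad}
\label{eq:sound}
\end{equation}
\label{thm:sound}
\end{theorem}
\begin{proof}
Group the indices $i$ into classes according to the rational function $g_i/h_i$, and let
$F_c$ be the sum of the $f_i$ in class $c$. Since $P$ is nonzero, some $F_c$ is a nonzero
polynomial; number that class $1$. Choose a monomial $x^e$ that occurs in $F_1$, and let
$\beta_c\in\Z$ be its coefficient in $F_c$. Then $\beta_1\ne0$ and
$\sum_c|\beta_c|\le kw$.

Draw $v$. Apply Schwartz--Zippel to the $k$ denominators, and to the at most $k-1$
polynomials $g_ih_j-g_jh_i$ that compare class $1$ with the other classes. Except with
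probability $(dk+2d(k-1))/q$, none of them vanishes at $v$. In that case all exponents in
class $c$ have a common value $\alpha_c\in\{0,\dots,q-1\}$, and $\alpha_c\ne\alpha_1$ for
$c\ne1$. The integer polynomial $f(Z)=\sum_c\beta_cZ^{\alpha_c}$ is therefore nonzero. It
has at most $k<q$ terms and modulus at most $kw$ on the unit circle.

Draw $a$. By Lemma~\ref{lem:norm},
\[
\Pr_a[f(a)=0]\le\frac{1+n_p}{q}\le\frac1q+\frac{\log(kw)}{\log p}.
\]
The value $f(a)$ is the coefficient of $x^e$ in
$P_a(x,v)=\sum_ca^{\alpha_c}F_c(x)\in\F_p[x]$. If it is nonzero, this polynomial vanishes
at $u$ with probability at most $d/p\le d/q$. Adding the three probabilities gives
\eqref{eq:sound}.
\end{proof}

Li and Wu write a circuit $C$ with at most one exponential on each path as a quotient
$P/P'$ of exponential polynomials, valid over the reals and under every query
\cite[Lemma~3]{liwu}. The width, degree and weight of $C$ are common bounds for those of
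$P$ and $P'$.

\begin{corollary}[Constant soundness for circuits]
Let $C=P/P'$ have width $k$, degree $d$ and weight $w$, and suppose that it does not vanish
identically on its real domain. Let $q>k$ separate $P$ and $P'$, and let
$p\equiv1\pmod q$. One query accepts $C$ with probability at most
\begin{equation}
\frac{2\log(kw)}{\log p}+\frac{6dk+2}{q}.
\label{eq:circuit}
\end{equation}
In particular, if $p\ge(kw)^{2+\eta}$, it rejects with probability at least
$\eta/(2+\eta)-(6dk+2)/q$.
\label{cor:circuit}
\end{corollary}
\begin{proof}
Both $P$ and $P'$ are nonzero, and the query rejects when neither of them returns $0$ or
$\bot$. Apply Theorem~\ref{thm:sound} to each.
\end{proof}
For polynomial scores and width $T^{O(J)}$, one query with primes of
$O(J\log T+\log(dw))$ bits now has error at most $1/2$. Independent repetitions at the same
primes reduce the error geometrically.

\section{The same norm controls normalised multi-layer networks}
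\subsection{Circuits with stabilised roots}
A \emph{circuit} is now a sequence of $s$ gates. A gate is one of the variables
$x_1,\dots,x_n$ with $n\le s$, the constant $1$, the imaginary unit $\iota$, an operation
$+,-,\times,\div$ on earlier gates, or one of
\[
\exp y,\qquad\sqrt{\varepsilon_\ell+y}\quad(1\le\ell\le L),
\]
where $y$ is an earlier gate. The \emph{stabilisers} $\varepsilon_1,\dots,\varepsilon_L$
are variables that occur only in roots. Any number of roots may share a label $\ell$, as
the tokens of one normalisation layer do. We require that labels increase strictly along
every directed path, and that every path contains at most $L$ exponentials.

Write $z=(x,\varepsilon)$. A real point $z^0$ is \emph{regular} if every divisor is nonzero
and every radicand is positive there. Roots take the principal branch, so all gates are
analytic near $z^0$. A regular point is an \emph{anchor} if the input of every exponential
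is an algebraic number there. For a transformer with variable weights, zero inputs and
weights give an anchor. Let $C_\nu$ be the subcircuit of gates for which every path ending
at the gate contains at most $\nu$ exponentials.

\subsection{A tower of finite fields}
Fix $\delta\in(0,1)$. Put $D=s6^s$ and $M=(2D+1)^s$, and let $X$ be a sufficiently large
constant multiple of $((L+1)MD/\delta)^2$. Draw $p_0$ uniformly from the set $\Pset_0$ of
primes in $(X/2,X]$. For $\nu=1,\dots,L$, draw $p_\nu$ uniformly from
\[
\Pset_\nu=\{p\le X^{3^\nu}:\ p\text{ prime},\ p\equiv1\ (\mathrm{mod}\ p_{\nu-1})\}.
\]
Let $\K_\nu$ be the extension of $\F_{p_\nu}$ of degree $2^{L+1}$. Let $\sq_\nu$ assign to
each square in $\K_\nu$ one fixed square root, say the lexicographically first. Draw
independently and uniformly a point $z_\nu\in\F_{p_\nu}^{n+L}$ and, for $\nu\ge1$, an
element $a_\nu\in\F_{p_\nu}^*$ of order $p_{\nu-1}$ and a linear map
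$\tau_\nu:\K_{\nu-1}\to\F_{p_{\nu-1}}$.

Level $\nu$ evaluates $C_\nu$ over $\K_\nu$ at $z_\nu$. Writing $[y]_\nu$ for the value of
a gate, it uses field arithmetic together with
\begin{equation}
[\exp y]_\nu=a_\nu^{\tau_\nu([y]_{\nu-1})},\qquad
\bigl[\sqrt{\varepsilon_\ell+y}\,\bigr]_\nu
=\sq_\nu\bigl([\varepsilon_\ell]_\nu+[y]_\nu\bigr),\qquad
[\iota]_\nu=\sq_\nu(-1).
\label{eq:rules}
\end{equation}
All required roots exist. Indeed, variables and exponentials take values in $\F_{p_\nu}$,
and by induction on $\ell$ a radicand with label $\ell$ lies in the subfield of degree
$2^\ell$. The \emph{tower test} rejects if no level divides by zero and the output at
level $L$ is nonzero. Otherwise it accepts. It also accepts if a randomised subroutine
exceeds its time limit.

\begin{theorem}[Testing with normalisation]
The tower test can be run in time $2^{O(L)}\poly(s,\log(1/\delta))$ with the following
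guarantees.
\begin{enumerate}
\item[(a)] If $C(z^0)\ne0$ at some regular point, it rejects with probability at least
$1-\delta$.
\item[(b)] If $C$ vanishes on a real neighbourhood of an anchor, it never rejects.
\end{enumerate}
\label{thm:tower}
\end{theorem}
The proof uses three published results.
\begin{itemize}
\item If meromorphic germs $y_1,\dots,y_b$ are $\Q$-linearly independent modulo constants,
then $\C(y_1,\dots,y_b,e^{y_1},\dots,e^{y_b})$ has transcendence degree over $\C$ at least
$b$ plus the rank of their Jacobian \cite[Theorem~3]{ax}.
\item Exponentials of $\Q$-linearly independent algebraic numbers are algebraically
independent over $\Q$ (Lindemann--Weierstrass; see \cite[Chapter~1]{baker}).
\item There is a constant $c_0$ such that, for every large $Y$ and all but at most $c_0$
primes $q\le Y^{1/3}$, at least $Y/(2q\log Y)$ primes up to $Y$ are congruent to $1$ modulo
$q$ \cite[Theorem~2.1]{agp}. We call the excluded primes \emph{exceptional for $Y$}.
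\end{itemize}

\subsection{Algebraic relations between gates}
We identify each gate with its holomorphic germ at a regular point $z^0$. Replace every
exponential by $E(y)=e^{\lambda y}$, and consider two settings. In the \emph{free setting},
$\lambda$ is an extra variable and germs are taken at $(z^0,1)$. In the \emph{anchored
setting}, $\lambda=1$ and $z^0$ is an anchor. The parameter $\lambda$ is used only in the
analysis.

Let $\Gamma$ be the additive group generated by the inputs of the exponentials. Put
$A=\Z[z,E(\Gamma)]$, and let $K$ be its fraction field. Put $r_0=\iota$, and let
$r_1,\dots,r_\rho$ be the distinct germs of root gates, in order of first appearance. We
use this notation for $C$ and for each subcircuit $C_\nu$.

\begin{lemma}[Independence of exponentials and roots]
In either setting:
\begin{enumerate}
\item[(i)] $\Gamma$ has a basis whose images under $E$, together with $z$, are
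algebraically independent over $\Q$. Thus $A$ is the group ring of $\Gamma$ over $\Z[z]$.
\item[(ii)] $r_j\notin K(r_0,\dots,r_{j-1})$ for $0\le j\le\rho$.
\end{enumerate}
\label{lem:structure}
\end{lemma}
\begin{proof}
(i) The elements $\gamma$ for which $\lambda\gamma$ is constant form a subgroup of $\Gamma$
with torsion-free quotient. So $\Gamma$ has a basis
$\gamma_1,\dots,\gamma_b,\gamma'_1,\dots,\gamma'_c$ such that the $\lambda\gamma'_i$ are
constant and the $\lambda\gamma_i$ are $\Q$-linearly independent modulo constants. Every
exponential gate lies in $F=\C(z,E(\gamma_1),\dots,E(\gamma_b))$. Hence every gate is
algebraic over $F$.

Let $\xi_1,\dots,\xi_N$ be the variables $z$, together with $\lambda$ in the free setting.
For all but countably many $\mu\in\C$, the $N+b$ germs $\mu\xi_j$ and $\lambda\gamma_i$ are
$\Q$-linearly independent modulo constants, and their Jacobian has rank $N$. By Ax's
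theorem, they and their exponentials generate a field of transcendence degree at least
$2N+b$. That field is algebraic over the one generated by the $2N+b$ germs $\xi_j$,
$e^{\mu\xi_j}$ and $E(\gamma_i)$. These germs are therefore algebraically independent over
$\C$.

In the free setting, it follows that $\lambda$ is transcendental over $F$. A nonzero
constant $\lambda\gamma'_i$ would make it algebraic over $F$, so $c=0$. In the anchored
setting, evaluation at $z^0$ shows that the $\gamma'_i$ are algebraic numbers. Their
exponentials are algebraically independent over $\Q$ by Lindemann--Weierstrass. This proves
(i) in both settings.

(ii) By (i), $K$ is purely transcendental over $\Q$, so $\iota\notin K$. Let $K_\ell$ be
generated over $\Q$ by $\iota$, $x$, $E(\Gamma)$, the roots with label less than $\ell$,
and all stabilisers except $\varepsilon_\ell$. This field is algebraic over the field
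generated by $x$, $E(\Gamma)$ and those stabilisers. By (i), $\varepsilon_\ell$ is
transcendental over $K_\ell$.

Since labels increase along paths, a radicand with label $\ell$ has the form
$\varepsilon_\ell+y$ with $y\in K_\ell$. Distinct roots with this label have distinct
radicands, because all roots take the principal branch. These radicands are distinct monic
linear polynomials in $\varepsilon_\ell$, so no nonempty product of them is a square in
$K_\ell(\varepsilon_\ell)$. If there are $\rho_\ell$ of them, Kummer theory shows that
their roots generate an extension of degree $2^{\rho_\ell}$. Multiplying over $\ell$ gives
$[K(r_0,\dots,r_\rho):K]\ge2^{\rho+1}$. Each $r_j$ has degree at most $2$ over
$K(r_0,\dots,r_{j-1})$, so each has degree exactly $2$.
\end{proof}

\begin{lemma}[Each level is a homomorphism]
In either setting, suppose that the levels below $\nu$ and an initial segment of the gates
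of $C_\nu$ have been evaluated without division by zero. Let $R$ be the ring generated by
these gates of $C_\nu$, by $\iota$, and by the ring $A$ of $C_\nu$. There is a homomorphism
$\phi_\nu:R\to\K_\nu$ with $\phi_\nu(y)=[y]_\nu$ for each of these gates. On $A$ it is
given by
\begin{equation}
\phi_\nu(z)=z_\nu,\qquad
\phi_\nu(E(\gamma))=a_\nu^{\tau_\nu(\phi_{\nu-1}(\gamma))}.
\label{eq:hom}
\end{equation}
\label{lem:hom}
\end{lemma}
\begin{proof}
Use induction on $\nu$. For $\nu=0$, the group $\Gamma$ is trivial and the second formula
is not needed. For $\nu\ge1$, the group is generated by gates of $C_{\nu-1}$, so the second
formula defines a character of $\Gamma$. By Lemma~\ref{lem:structure}(i), \eqref{eq:hom}
defines a homomorphism on $A$.

Adjoin $\iota$ and then the gates, one at a time. Sums, differences, products and
exponentials already lie in the current ring $R$ and receive their computed values. A
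division by $y$ with $\phi_\nu(y)\ne0$ is handled by extending to $R[1/y]$. If a root has
the same germ as an earlier root, the two radicands have the same image, and $\sq_\nu$
returns the same value. If $r$ is a new root or is $\iota$, Lemma~\ref{lem:structure}(ii)
gives $R[r]\cong R[Y]/(Y^2-r^2)$. Then $\phi_\nu$ extends by sending $r$ to either square
root of $\phi_\nu(r^2)$, and in particular to the one chosen in \eqref{eq:rules}.
\end{proof}

\subsection{Norms of gate combinations and the error bound}
Let $y_1,y_2,\dots$ be the gates of $C_\nu$. For an integer vector $m$ with
$\|m\|_\infty\le D$, put $y_m=\sum_jm_jy_j$. There are at most $M$ such \emph{short
combinations}. Introduce a formal variable $t_j$ for each exponential gate.

\begin{lemma}[Eliminating divisions and roots]
For every short combination with nonzero germ $y_m$, there is $\Nm_m\in\Z[z,t]$ with the
following properties. Its total degree is at most $D$, and $|\Nm_m|\le4^D$ on the unit
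polydisc. Substituting the exponential gates for $t$ gives a nonzero element of $A$. This
element is a multiple of $y_m$ in the ring generated by $A$, $\iota$ and the gates up to
the last one in the support of $m$.
\label{lem:eliminate}
\end{lemma}
\begin{proof}
Represent gate $j$ by a formal fraction $U_j/V_j$, without cancellation. Variables and $1$
have denominator $1$, an exponential is $t_j/1$, and arithmetic gates follow the usual
rules for fractions. Represent $\iota$ by $Y_0/1$ with $Y_0^2=-1$. At the first appearance
of $r_i=\sqrt{\varepsilon_\ell+U/V}$, use $Y_i/V$ with the relation
\[
Y_i^2=V(\varepsilon_\ell V+U),
\]
and reuse this fraction at later appearances. These monic triangular relations define an
algebra $\mathcal B$ that is free of rank $2^{\rho+1}\le2^s$ over $\Z[z,t]$. It maps to the
germs by sending $t_j$ to its exponential gate, $Y_0$ to $\iota$, and $Y_i$ to $Vr_i$.
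Every $V_j$ has nonzero germ. The induced map
$\mathcal B\otimes K\to K(r_0,\dots,r_\rho)$ is surjective. By
Lemma~\ref{lem:structure}(ii) the dimensions agree, so it is an isomorphism.

Put
\[
W_m=\sum_{j\in\operatorname{supp}m}m_jU_j
\prod_{l\in\operatorname{supp}m,\ l\ne j}V_l ,
\]
whose germ is $y_m\prod_{l\in\operatorname{supp}m}V_l\ne0$. Let $\Nm_m$ be the determinant
of multiplication by $W_m$ on $\mathcal B$. Its image in $A$ is the field norm of a nonzero
element and is therefore nonzero. By Cayley--Hamilton, $W_m$ divides $\Nm_m$ in
$\Z[z,t][W_m]$. The germs of $U_j$ and $V_j$ lie in the ring generated by $A$, $\iota$ and
the first $j$ gates, which gives the stated divisibility.

Now give $z$ and $t$ complex values of modulus at most $B$, where $B\ge2$. Induction on $j$
gives $|U_j|,|V_j|\le B^{3^j}$ for every solution $Y$ of the relations. Hence
$|W_m|\le sD\,B^{s3^s}$. Each eigenvalue of the specialised multiplication map is the value
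of $W_m$ at such a solution, so
\[
|\Nm_m|\le(sD)^{2^s}B^{s6^s}\le2^DB^D .
\]
Letting $B\to\infty$ bounds the degree, and taking $B=2$ bounds the modulus.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tower}]
For (b), use the anchored setting. The output germ is zero. If no division by zero occurs,
Lemma~\ref{lem:hom} shows that the output at level $L$ is zero.

For (a), use the free setting, and ignore time limits for now. The output germ is nonzero,
since its value at $(z^0,1)$ is $C(z^0)$. Call level $\nu$ \emph{good} if $p_\nu$ is not
exceptional for $X^{3^{\nu+1}}$, and $\phi_\nu(\Nm_m)\ne0$ for every short combination of
$C_\nu$ with nonzero germ. By \eqref{eq:hom}, this event is defined once the lower levels
have been evaluated.

At a good level, Lemmas~\ref{lem:hom} and~\ref{lem:eliminate} show that a nonzero short
combination has nonzero value as soon as its gates are evaluated. Every divisor is such a
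combination. By induction on the gates, the level finishes without division by zero. If all
levels are good, the output is nonzero and the test rejects.

Condition on the levels below $\nu$, and assume that they are good. Then
$|\Pset_\nu|\ge\sqrt X$, by the prime number theorem for $\nu=0$ and by \cite{agp} for
$\nu\ge1$. All primes drawn exceed $X/2\ge\sqrt X>M$. The prime $p_\nu$ is exceptional with
probability at most $c_0/\sqrt X$.

Suppose $\nu\ge1$, put $q=p_{\nu-1}$, and draw $\tau_\nu$ first. Except with probability
$M/q$, the map $\tau_\nu\circ\phi_{\nu-1}$ is nonzero on every nonzero short combination of
$C_{\nu-1}$. Assume this, and fix $m$ with $y_m\ne0$. Choose a monomial in $z$ whose
coefficient $\tilde f(t)$ in $\Nm_m$ has nonzero germ, and write that germ as
$\sum_\gamma\beta_\gamma E(\gamma)$ with distinct $\gamma$ and nonzero integers
$\beta_\gamma$. There are at most $M<q$ terms. Each $\gamma$ is a sum of at most $D$ gates
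of $C_{\nu-1}$, so the difference of any two is a short combination. The residues
$\alpha_\gamma=\tau_\nu(\phi_{\nu-1}(\gamma))\in\{0,\dots,q-1\}$ are therefore distinct,
and
\[
f(Z)=\sum_\gamma\beta_\gamma Z^{\alpha_\gamma}
\]
is nonzero. At a $q$-th root of unity, $f$ equals a value of $\tilde f$ on the unit torus.
Cauchy's estimate bounds this value by $4^D$. The polynomial $f$ does not depend on $p_\nu$
or $a_\nu$, so Lemma~\ref{lem:norm} gives
\begin{equation}
\Pr_{p_\nu,a_\nu}[f(a_\nu)=0]
=\frac1{|\Pset_\nu|}\sum_{p\in\Pset_\nu}\frac{n_p}{q-1}
\le\frac{2D}{\sqrt X}.
\label{eq:average}
\end{equation}
For $\nu=0$, the chosen coefficient is a nonzero integer of modulus at most $4^D$. It has
at most $2D$ prime divisors, so it vanishes modulo $p_0$ with probability at most
$2D/\sqrt X$.

If the chosen coefficient is nonzero, then $\Nm_m$ specialises to a nonzero polynomial in
$z$ over $\F_{p_\nu}$. It vanishes at $z_\nu$ with probability at most $D/\sqrt X$. A union
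bound over $m$ shows that level $\nu$ fails to be good with probability at most
$(c_0+4MD)/\sqrt X$. The sum over the $L+1$ levels is at most $\delta/2$.

It remains to bound the time. We have $\log X=O(s^2+\log((L+1)/\delta))$, and each prime
has $O(3^L\log X)$ bits. Unless $p_{\nu-1}$ is exceptional, a uniform integer up to
$X^{3^\nu}$ in the required progression is prime with probability
$\Omega(1/(3^\nu\log X))$. So $p_\nu$, and likewise $p_0$, can be drawn by rejection
sampling. Constructing $\K_\nu$, drawing $a_\nu$ and extracting square roots take expected
time polynomial in $2^L$ and $\log p_\nu$ \cite{rabin}. With restarts, time limits of size
$2^{O(L)}\poly(s,\log(1/\delta))$ add at most $\delta/2$ to the error in (a). They do not
affect (b).
\end{proof}

\section{Transformer blocks, prime size, and scope}
\subsection{Equivalence of normalised transformers}
Consider networks assembled from affine maps, residual connections, softmax attention with
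fixed nonempty masks, RoPE \cite{rope}, SiLU or SwiGLU activations, and RMSNorm
\cite{rmsnorm} or LayerNorm. Treat the inputs, weights, biases, score scales and rotary
frequencies as the variables $x$. Give each normalisation layer a stabiliser shared by all
its tokens, with labels increasing along every path.

\begin{corollary}[Equivalence at logarithmic depth]
Let two such networks have common variables, $O(L)$ layers and stabilisers, and total
circuit size $s$. Whether they agree for all real $x$ and all positive stabilisers can be
decided in randomised time $2^{O(L)}\poly(s)$, with no error on equivalent pairs. For
$L=O(\log s)$, the problem is in $\mathsf{coRP}$.
\end{corollary}
\begin{proof}
Write the rotary sines and cosines using $\exp(\pm\iota\theta)$. Every divisor is a nonzero
constant, a nonempty sum of real exponentials, or a root. Every radicand is a stabiliser
plus a mean of real squares. Hence all real points with positive stabilisers are regular.
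At $x=0$, every hidden state, score, angle and activation input is zero, so these points
are anchors. Apply Theorem~\ref{thm:tower} to the difference of the networks in each output
coordinate.
\end{proof}

\subsection{A counting obstruction to small primes}
Li and Wu also ask for lower bounds in their query model. The following bound holds for any
number of adaptive queries and any choice of $p$.

\begin{proposition}[Small primes detect nothing]
Let $k=2^d$ and $Q^3\log_2(k+1)<k$. There is a nonzero univariate exponential polynomial of
width at most $k$, degree $d$ and weight $1$, with polynomial exponents, on which every
query with $q\le Q$ returns $0$.
\end{proposition}
\begin{proof}
Let $\mathcal G$ consist of the $k$ polynomials $\sum_{j=1}^db_jx^j$ with $b_j\in\{0,1\}$.
For $S\subseteq\mathcal G$, record the counts
$|\{g\in S:g(v)\equiv\alpha\pmod q\}|$ for all primes $q\le Q$ and all $v,\alpha\in\F_q$.
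There are at most $(k+1)^{Q^3}<2^k$ possible records. So two distinct sets $S$ and $S'$
have the same record, and every query with $q\le Q$ returns $0$ on
\[
P=\sum_{g\in S\setminus S'}e^{g}-\sum_{g\in S'\setminus S}e^{g}.
\]
The exponents are distinct and have no constant term. One summand therefore dominates as
$x\to+\infty$, and $P$ is nonzero.
\end{proof}
At a fixed $q$, the functions $e^{qx}-1$ and $e^{x^q}-e^x$ also pass every query, so
soundness requires $q>w$ and $q>d$. For polynomial exponents with $d\ge\log_2k\ge1$, a
fixed pair of primes thus needs $\log q=\Omega(\log(kdw))$. Theorem~\ref{thm:sound} matches
this up to a constant factor.

\subsection{What remains open}
\label{sec:scope}
The constant in Corollary~\ref{cor:circuit} uses the margin $p\ge(kw)^{2+\eta}$. Under
separation and the weaker condition $q>2(kw)^2$ of \cite{liwu}, we have $p>4(kw)^2$. Then
\eqref{eq:circuit} gives detection probability at least $\log4/\log p-(6dk+2)/q$, and we do
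not prove a constant at this boundary. Lemma~\ref{lem:norm} gives the conclusion of the
strong Descartes' rule when the coefficients have integer representatives of $\ell_1$ norm
at most $p^{1-\eta}$. The rule for arbitrary coefficients remains open.

The tower test detects a disagreement at any numerical weights and stabilisers. Its
acceptance guarantee applies to identities that persist as the stabilisers vary. An identity
such as $\sqrt{1+\sinh^2x}=\cosh x$ holds at a single stabiliser and depends on a sign that
a finite-field root does not record. The test does not cover ReLU or maximum gates, and we
do not know whether the factor $2^{O(L)}$ can be removed in the presence of normalisation.

\end{document}
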